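# A Short Proof of Strong Consistency for Jump-Preserving Surface Reconstruction

Claude

*Autonomous unpublished manuscript*

(Short title: Consistency of Jump-Preserving Reconstruction)

## Abstract

A short, self-contained proof is given of the main theorem of Qiu (2009), on the almost sure uniform convergence rate of a two-step jump-preserving surface estimator away from the jumps and the border. As in that paper, the design is a regular grid, the errors form a single i.i.d. array, and the window widths are nonrandom. The surface is assumed to have bounded second derivatives off its jump curves. The proof uses the fact that the second step reads the first step only at the design points and enlarges its maximum error by at most a constant factor, apart from bias. Thus only polynomially many weighted sums of the errors matter, whichever half discs the data select. These sums are controlled by applying Markov's inequality to a product. No covering argument, recentering of truncated errors, or expansion of kernel moments is needed. Under Qiu's conditions on the window widths, three moments suffice in place of four, and the kernel need not be Lipschitz.

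**Key Words:** Denoising; Half discs; Jump regression; Local linear kernel estimation; Strong consistency; Uniform convergence.

## 1 Introduction

One-sided smoothing is a common way to estimate a regression surface without blurring its jumps. In the procedure of Qiu (2009), planes are fitted in a disc around a given point and in two halves of the disc, and the residuals decide which fit is used. The fitted values are then smoothed again in a similar way. The main theoretical result about this procedure is Theorem 5 of that paper. For observations on an $n\times n$ grid and two window widths of order $h_n$, it gives, under conditions recalled in Section 3, the almost sure rate $O(h_n^2)+O(\log n/(nh_n))$, uniformly away from the jumps and the border.

The original proof first bounds the error of the first step over a continuum of points. For this it appeals to analogues of a theorem whose proof is referred to Qiu (1997) and Qiu and Yandell (1997). The corresponding noise bound for full discs, Proposition 2 of Qiu (2009), uses index-dependent truncation, a fine auxiliary grid, the Lipschitz property of the kernel, and an estimate of the truncated means. The second step is then analyzed by expanding the full-disc weights. Half discs are treated by analogy in both steps. They need an additional argument, since they are not centrally symmetric and their directions depend on the errors.

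General tools for such problems are available. Tsybakov (2009, Section 1.6) analyzes local polynomial estimators through bounded weights that reproduce polynomials, and obtains uniform rates for Gaussian errors by discretization. Berger, Hermann and Holzmann (2023) treat multivariate grids using Lipschitz weights and an entropy bound. Local averages over data-dependent windows are studied by Polzehl and Spokoiny (2003) for piecewise constant images, and by Bettinger, Portier and Saumard (2025) for Vapnik–Chervonenkis classes of windows and sub-Gaussian errors.

The goal of this article is to prove Qiu's theorem without any probability estimate over a continuum of points. Around a design point, a half plane selects a run of consecutive design points in angular order. So the first step chooses from a nonrandom list of at most $2n^6$ linear fits. Once these are controlled, a deterministic inequality for the second step gives the result at all the required points, on or off the grid. Discs and half discs are handled together, and neither the estimated gradient nor the residuals have to be analyzed.

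The individual tools have earlier sources. Proposition 1 below is a version for sectors of the standard weight bounds (cf. Tsybakov (2009), Proposition 1.12 and Lemma 1.3). Counting the possible windows is the Vapnik–Chervonenkis idea, as used by Bettinger *et al.* (2025). Salmon, Willett and Arias-Castro (2012) analyze a different two-stage filter through a uniform bound on its first stage at pixels away from the edges. Proposition 2 combines a product device of the kind used by Catoni (2012) with a separate bound on the largest error, as in Fuk and Nagaev (1971). Its enumeration of the errors and the inequality $e^y\le 1+y+y^2$ also occur in Qiu's proof. The contribution here is the reduction just described and the resulting short proof, which relies on none of the cited results.

Section 2 recalls the procedure, and Section 3 states the results. Two propositions and the proof of the theorem are given in Section 4. Section 5 contains some closing remarks.

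## 2 The Two-Step Reconstruction Procedure

Let $X_n=\{(i/n,j/n):1\le i,j\le n\}$ be the set of $N=n^2$ design points. The observations are

$$z_p=f(p)+\varepsilon_p,\qquad p\in X_n,$$

where $\varepsilon_{(i/n,j/n)}=\varepsilon_{ij}$. As in the proofs of Qiu (2009), $\{\varepsilon_{ij}:i,j\ge1\}$ is a single array of i.i.d. variables with mean 0 and variance $\sigma^2$.

Let $J$ be the closure of the union of the jump location curves of $f$, and let $B(t,h)$ be the open disc with center $t$ and radius $h$. Define

$$D_h=\{t: B(t,h)\subset[0,1]^2\setminus J\},\qquad \|g\|_{D_h}=\sup_{t\in D_h}|g(t)|.$$

Thus $D_h$ is $[h,1-h]^2$ with the band of radius $h$ around $J$ removed. A supremum over the empty set is taken to be 0.

A *sector at $t$* is a set

$$S=\{t+\tau(\cos\theta,\sin\theta):\ \tau>0,\ \theta\in I\},$$

with or without the point $t$ added, where $I$ is any interval of length at least $\pi$. The whole plane and the half planes whose boundaries pass through $t$ are examples. Given a kernel $K$ and data $y=(y_p)$, let $\widehat a_h(t,S;y)$ be the value of $a$ in the solution of

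$$\min_{a\in R,\ b\in R^2}\ \sum_{p\in X_n\cap S}(y_p-a-b\cdot u_p)^2K(u_p),\qquad u_p=\frac{p-t}{h}. \tag{1}$$

Qiu's procedure first solves (1) with $S=R^2$. It then solves (1) in the two half planes bounded by the line through $t$ orthogonal to the fitted slope. Any line may be used if that slope is zero. The point $t$ and each of the two open rays of the line may be assigned to either side, to both, or to neither. Let $e,e^{(1)},e^{(2)}$ be the three minimum values of (1), each divided by the sum of its kernel weights. The two steps use nonrandom window widths $h_1=h_{n1}$ and $h_2=h_{n2}$.

- **Step 1.** With data $z$ and width $h_1$, let $\widehat f_1(t)$ be the one-sided fit with the smaller $e^{(\ell)}$, or the average of the two one-sided fits in case of a tie.
- **Step 2.** With data $(\widehat f_1(p))_{p\in X_n}$ and width $h_2$, let $\widehat f(t)$ be the full fit if $e/2\le\min(e^{(1)},e^{(2)})$. Otherwise choose between the one-sided fits as in Step 1.

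This is estimator (8) of Qiu (2009). Its definition near the border of the square plays no role below. The only feature of the selection rules that we use is that *each step returns, at $t$, a fit on a sector at $t$ or an average of such fits*.

## 3 Strong Consistency of the Fitted Surface

We use the following conditions.

**(A1)** On $[0,1]^2\setminus J$, the function $f$ is twice continuously differentiable, and the operator norm of its Hessian is bounded by a constant $L$.

**(A2)** The kernel $K$ is bounded, nonnegative, and zero for $|u|\ge1$. There are $\kappa,r,\rho>0$ with $r+2\rho<1$ such that $K(u)\ge\kappa$ for $r\le|u|\le r+2\rho$.

Qiu requires continuous second derivatives on the closed sets where $f$ is continuous. We read this as smoothness of each piece up to its boundary, in the sense of (A1). The same uniform bound on the second derivatives is needed to pass from equation (48) to equation (50) in his proof. His kernel is a Lipschitz isotropic density supported on the unit disc. It satisfies (A2), because it is continuous and is positive on some circle about the origin.

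**Theorem 1** Assume (A1), (A2), and $E|\varepsilon_{11}|^s<\infty$ for some $s>2$. If

$$n^{2/s}\sqrt{\log n}=O(nh_1)\qquad\text{and}\qquad nh_2\to\infty, \tag{2}$$

then

$$\|\widehat f-f\|_{D_{h_1+h_2}}=O(h_1^2+h_2^2)+O\left(\frac{\sqrt{\log n}}{nh_1}\right)\quad a.s. \tag{3}$$

**Corollary 1** Assume (A1), (A2), $E|\varepsilon_{11}|^3<\infty$, $\log^2 n/(nh_1^3)=O(1)$, and that $h_2$ has the same order as $h_1$. Then

$$\|\widehat f-f\|_{D_{h_1+h_2}}=O(h_1^2)+O\left(\frac{\log n}{nh_1}\right)\quad a.s.$$

Indeed, the condition on $h_1$ says that $n^{2/3}\log^{2/3}n=O(nh_1)$, so (2) holds with $s=3$. Corollary 1 contains Theorem 5 of Qiu (2009), which reaches the same conclusion assuming a fourth moment and a Lipschitz kernel.

Theorem 1 also allows smaller windows. If $s>3$, both widths can be of order $n^{-1/3}\log^{1/6}n$, a choice excluded by Qiu's condition. The right side of (3) is then $O((\log N/N)^{1/3})$. This agrees, including the logarithmic factor, with the optimal uniform rate of Stone (1982) for twice differentiable functions of two variables.

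## 4 Technical Details

We first give two propositions. The first is deterministic, and the second contains all the probability in the proof.

**Proposition 1** Under (A1) and (A2), there are constants $m_0,C\ge1$, depending only on $K$, with the following property. Let $m=nh\ge m_0$, let $t\in D_h$, and let $S$ be a sector at $t$. Then (1) has a unique solution, and $\widehat a_h(t,S;y)=\sum_pw_py_p$. The weights are determined by $t$, $h$ and $X_n\cap S$, vanish outside $B(t,h)$, and satisfy

$$\max_p|w_p|\le C/m^2,\qquad \sum_p|w_p|\le C. \tag{4}$$

Moreover, for every data vector $y$,

$$|\widehat a_h(t,S;y)-f(t)|\le\Big|\sum_pw_p\{y_p-f(p)\}\Big|+CLh^2. \tag{5}$$

**Proof.** Put $v_p=(1,u_p^T)^T$, $k_p=K(u_p)I_{\{p\in S\}}$, and $\Gamma=\sum_pk_pv_pv_p^T$. We bound $\Gamma$ from below by keeping only one square block of design points.

The cone $S-t$ contains $\{u:u\cdot\nu>0\}$ for some unit vector $\nu$. The disc with center $(r+\rho)\nu$ and radius $\rho$ lies in this half plane and in the annulus of (A2), and it contains an axis-parallel square of side $\rho$. Since $B(t,h)\subset[0,1]^2$, the points $u_p$ fill a lattice of spacing $1/m$ inside the open unit disc. So the square contains a $q\times q$ block of them, with $q=\lfloor\rho m\rfloor$, on which $k_p\ge\kappa$. For $m\ge m_0=4/\rho$, we have $q^2-1\ge\rho^2m^2/2$.

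Let $\bar u$ be the center of the block. Over the block, the two coordinates are uncorrelated, and each has variance $(q^2-1)/(12m^2)\ge\rho^2/24$. Hence, for $\beta=(a,b^T)^T$,

$$
\begin{aligned}
\beta^T\Gamma\beta&\ge\kappa q^2\left\{(a+b\cdot\bar u)^2+\frac{\rho^2}{24}|b|^2\right\}\\
&\ge\frac{\kappa\rho^4m^2}{48}\left\{(a+b\cdot\bar u)^2+|b|^2\right\}\ \ge\ cm^2|\beta|^2,
\end{aligned}
$$

where $c=\kappa\rho^4/144$. The last inequality uses $|\bar u|\le1$, which gives $a^2\le2(a+b\cdot\bar u)^2+2|b|^2$.

The normal equations of (1) therefore have a unique solution, with

$$w_p=k_p\,(1,0,0)\,\Gamma^{-1}v_p,\qquad |w_p|\le\frac{\sqrt2\,\sup K}{cm^2}.$$

These weights vanish outside $B(t,h)$, which contains at most $(2m+1)^2\le9m^2$ design points. This proves (4).

Finally, let $Q$ be the first-order Taylor polynomial of $f$ at $t$. Least squares fits affine data exactly, so $\sum_pw_pQ(p)=Q(t)=f(t)$. Thus

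$$\widehat a_h(t,S;y)-f(t)=\sum_pw_p\{y_p-f(p)\}+\sum_pw_p\{f(p)-Q(p)\}.$$

Since $|f-Q|\le Lh^2$ on $B(t,h)$, inequality (5) follows from (4). ∎

**Proposition 2** Suppose that $E|\varepsilon_{11}|^s<\infty$ for some $s>2$, and that $m=m_n>0$ satisfies $n^{2/s}\sqrt{\log n}=O(m)$. Let $W_n$ be a nonrandom set of $O(n^6)$ vectors $(w_p)_{p\in X_n}$, all satisfying (4) with a fixed constant $C$. Then

$$\max_{w\in W_n}\Big|\sum_pw_p\varepsilon_p\Big|=O\left(\frac{\sqrt{\log n}}{m}\right)\quad a.s.$$

**Proof.** We may assume that $W_n=-W_n$. For $w\in W_n$, define

$$Y_p=m\sqrt{\log n}\;w_p\varepsilon_p,\qquad \Pi_w=\prod_p(1+Y_p+Y_p^2).$$

Every factor is positive. By (4), $\sum_pw_p^2\le C^2/m^2$. Since the errors are independent and have mean zero,

$$E\,\Pi_w=\prod_p(1+EY_p^2)\le\exp\Big(\sum_pEY_p^2\Big)\le n^{C^2\sigma^2}.$$

With $\gamma=C^2\sigma^2+8$, Markov's inequality and a union bound give $P(\max_w\Pi_w>n^\gamma)=O(n^{-2})$. By the Borel–Cantelli lemma, almost surely

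$$\max_{w\in W_n}\Pi_w\le n^\gamma\quad\text{for all large }n. \tag{6}$$

Next, list the errors as $\xi_1,\xi_2,\ldots$ so that, for each $n$, the first $n^2$ are those with $i,j\le n$. For every $\delta>0$,

$$\sum_{k\ge1}P(|\xi_k|^s>\delta k)\le E|\varepsilon_{11}|^s/\delta<\infty.$$

The same lemma gives $\xi_k=o(k^{1/s})$, and hence $\max_p|\varepsilon_p|=o(n^{2/s})$, almost surely. Consequently,

$$\max_{w,p}|Y_p|\le\frac{C\sqrt{\log n}}{m}\max_p|\varepsilon_p|\to0\quad a.s. \tag{7}$$

Now $e^y\le1+y+y^2$ for $|y|\le1$. By (6) and (7), almost surely, for all large $n$ and all $w\in W_n$,

$$\exp\Big(m\sqrt{\log n}\sum_pw_p\varepsilon_p\Big)\le\Pi_w\le n^\gamma.$$

Taking logarithms and using $W_n=-W_n$ completes the proof. ∎

**Proof of Theorem 1.** By (2), we may assume that $nh_1\ge m_0$ and $nh_2\ge m_0$.

Let $W_n$ be the set of weight vectors given by Proposition 1 with $h=h_1$, as $t$ ranges over $X_n\cap D_{h_1}$ and $S$ ranges over *all* sectors at $t$. This set is nonrandom. To count it, fix $t$ and arrange the other $N-1$ design points cyclically by their polar angle about $t$, breaking ties arbitrarily. The points in a sector form a consecutive run, which is either empty or determined by its first and last members. Allowing for the inclusion of $t$, there are at most $2N^2$ possible sets $X_n\cap S$. So $W_n$ has at most $2N^3=2n^6$ elements.

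Whichever sectors Step 1 selects at these points, their weights belong to $W_n$. Inequality (5) with $y=z$ and Proposition 2 with $m=nh_1$ therefore give

$$
\begin{aligned}
\Delta_n:=\max_{p\in X_n\cap D_{h_1}}|\widehat f_1(p)-f(p)|
&\le\max_{w\in W_n}\Big|\sum_pw_p\varepsilon_p\Big|+CLh_1^2\\
&=O\left(\frac{\sqrt{\log n}}{nh_1}\right)+O(h_1^2)\quad a.s.
\end{aligned}\tag{8}
$$

Now let $t$ be any point of $D_{h_1+h_2}$. Then $t\in D_{h_2}$, and every design point $p\in B(t,h_2)$ belongs to $D_{h_1}$, because $B(p,h_1)\subset B(t,h_1+h_2)$. Apply (4) and (5) with $h=h_2$ and $y_p=\widehat f_1(p)$. They hold for every sector and every data vector, so

$$|\widehat f(t)-f(t)|\le C\Delta_n+CLh_2^2. \tag{9}$$

The right side does not depend on $t$. Combining (8) and (9) proves (3). ∎

## 5 Concluding Remarks

We have proved Qiu's consistency theorem from a deterministic bound for least squares on sectors and a union bound over finitely many sums. The proof never uses how the sectors are selected. Theorem 1 therefore remains true with any other gradient estimator and any other rule for choosing among the fits.

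Inequality (9) can also be repeated. Under the conditions of Theorem 1, suppose that a fixed number $k$ of passes is made, with widths $h_1,\ldots,h_k$ and $nh_j\to\infty$ for each $j$. The error on $D_{h_1+\cdots+h_k}$ is then $O(h_1^2+\cdots+h_k^2)+O(\sqrt{\log n}/(nh_1))$ almost surely.

Like the theorem they extend, these results concern the continuity regions of $f$. Qiu's separate results on the residual mean squares and on the one-step estimators, including their behavior near the jumps, are neither used nor reproved here.
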